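\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bfxi}{\boldsymbol{\xi}}

\begin{document}
\title{A Short Proof of the Nash Approximation\\ in MFGs for Partially Reversible Investment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the mean-field game (MFG) of partially reversible investment of Cao and Guo, in which production levels are singularly controlled geometric Brownian motions and revenue is of Cobb--Douglas type. Their main theorem says that the explicit policy solving the MFG is an $\epsilon$-Nash equilibrium of the $N$-player game, with $\epsilon=O(1/\sqrt N)$. We give a short proof in which one inequality, obtained from It\^o's product rule and Young's inequality, yields both the optimality of the policy and the Nash estimate. The proof also gives the better rate $\epsilon=O(1/N)$. We assume that the discount rate exceeds the drift, that initial levels are integrable and, as in the original argument, that the opponents' long-run levels are independent with the limiting law. These levels may depend on the driving noise in any way, and for one such dependence the order $1/N$ cannot be improved.
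\end{abstract}

\section{Introduction}

Since the work of Bene\v{s}, Shepp and Witsenhausen \cite{BSW80}, explicit solutions of singular control problems have usually been found by smooth fit and then justified through a Hamilton--Jacobi--Bellman (HJB) equation. Investment with costly reversibility is a standard example. A company buys capacity at one price and sells it at a lower one, and its best policy is to keep capacity between two thresholds; see Abel and Eberly \cite{AE96} and Guo and Pham \cite{GP05}.

Mean-field games (MFGs), introduced in \cite{HMC06,LL07}, describe many such companies competing in one market. Cao and Guo \cite{CG22} solved an MFG of this kind in which the price is set by the long-run distribution of production. Their main theorem states that the resulting threshold policy is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) of the $N$-player game, with $\epsilon=O(1/\sqrt N)$. Approximate equilibria have also been obtained for one-sided control of general diffusions \cite{CDF23}, for two-sided ergodic control \cite{CMO23}, for L\'evy processes \cite{Oli25} and for finite-fuel capacity expansion \cite{CDGL22}.

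The proof in \cite{CG22} has two separate parts. The first solves a system of six smooth-fit equations and refers to the viscosity and regularity theory of \cite{GP05} for optimality. The second takes a nearly optimal deviation and compares its payoffs in the finite game and in the MFG. This comparison involves a second moment of the deviation, which has to be controlled uniformly in $N$.

\paragraph{Our work.}
We replace both parts by one inequality. Let $\xi^*$ be the threshold policy designed for a constant price $\rho$, and let $J(\xi;R)$ be the payoff of a policy $\xi$ when the price is in fact a bounded random variable $R$. Proposition \ref{prop:key} shows that every admissible $\xi$ satisfies
\begin{equation}\label{eq:intro}
J(\xi;R)-J(\xi^*;R)\le \mathrm{const}\cdot\E\,\phi(R/\rho),
\end{equation}
where the constant does not depend on $\xi$ or $R$, and $\phi$ is an explicit function with a double zero at $1$. Taking $R=\rho$ proves that $\xi^*$ is optimal. Taking for $R$ the price produced by $N-1$ opponents bounds the gain from any deviation by a multiple of $\operatorname{Var}R=O(1/N)$. This is Theorem \ref{thm:main}, and it contains the theorem of \cite{CG22}.

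To obtain \eqref{eq:intro}, we value all purchases and sales at a shadow price that lies between the selling and the buying price. The cost of a policy is then bounded below by a linear function of its production level, and what remains is to maximize a function of one real variable. The argument needs no value function, no HJB inequality outside the thresholds and no selection of a nearly optimal deviation. Apart from It\^o calculus, it quotes only the construction and the limiting law of Brownian motion reflected in an interval. Nothing from \cite{CG22} or \cite{GP05} is assumed.

\paragraph{Shadow prices and first-order conditions.}
The tools are classical. Our shadow price is the marginal value of capital, which \cite{AE96} computes for costly reversibility. Proving optimality with an adjoint process and concavity is the sufficiency half of the maximum principle for singular controls \cite{CH94}. It is also the first-order approach of \cite{BR01}, which \cite{Ste12} applies to investment games; see \cite{ACF26} for a recent mean-field use. Carmona and Delarue \cite{CD13} use the maximum principle and convexity to construct approximate equilibria with regular controls. Errors of order $1/N$ are obtained for other mean-field models, by another method, in \cite{KLY11}. The step added here is to keep the shadow price of the MFG fixed while the market price is perturbed at random. This makes the verification argument prove the Nash estimate as well.

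\paragraph{Outline of the paper.}
Section \ref{sec:setup} sets up the control problem and the MFG. Section \ref{sec:mfg} proves \eqref{eq:intro} and solves the MFG. Section \ref{sec:approx} deduces the $N$-player theorem and shows that its rate can be attained. Section \ref{sec:end} concludes.

\section{Problem formulation}\label{sec:setup}

\subsection{Preliminary: the investment problem and reflection}\label{ssec:prelim}

Throughout the paper,
\begin{equation}\label{eq:par}
r>\delta>0,\qquad \alpha,\lambda\in(0,1),\qquad \gamma,c,p,a_0,a_1>0.
\end{equation}
Let $(\Omega,\mathcal F,\mathbb F,\PP)$ be a filtered probability space satisfying the usual conditions, and let $W$ be an $\mathbb F$-Brownian motion. The filtration may be larger than that of $W$. The initial level $x_{0-}$ is $\mathcal F_0$-measurable, and its law $\mu_0$ has a finite first moment.

A control $\xi=(\xi^+,\xi^-)$ is a pair of adapted, nondecreasing c\`adl\`ag processes with $\xi^\pm_{0-}=0$. They record cumulative purchases and sales. The corresponding production level solves
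\begin{equation}\label{eq:dyn}
dx_t=x_t(\delta\,dt+\gamma\,dW_t)+d\xi^+_t-d\xi^-_t .
\end{equation}
Integrals against $d\xi^\pm$ include the jump at time $0$ unless stated otherwise. The admissible set $\U$ consists of the controls with $x_t\ge0$ for all $t\ge0$ and $\E\int_0^\infty e^{-rt}d\xi^+_t<\infty$. For $\xi\in\U$ and a bounded random variable $R$, the net cost and the payoff at price $R$ are
\[
C(\xi)=\E\int_0^\infty e^{-rt}\bigl[p\,d\xi^+_t-p(1-\lambda)\,d\xi^-_t\bigr],\qquad
J(\xi;R)=\E\int_0^\infty e^{-rt}cR\,x_t^\alpha\,dt-C(\xi).
\]
Lemma \ref{lem:cost} will show that both are finite.

We use the following fact \cite[Chapters 2 and 5]{Har85}. A Brownian motion with drift $\mu$ and variance $\gamma^2$, started in a compact interval, can be kept there by two continuous nondecreasing processes, adapted to its filtration, each of which increases only at the corresponding endpoint. From any starting point, the reflected process converges in law to its invariant distribution, whose density on the interval is proportional to $y\mapsto e^{2\mu y/\gamma^2}$.

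Given $0<x_b<x_s$, apply this with $\mu=\delta-\gamma^2/2$ on $[\log x_b,\log x_s]$ and exponentiate. We obtain the \emph{reflection policy} $\xi^*$, whose production level we denote by $X$. It moves $x_{0-}$ to the nearest point of $[x_b,x_s]$ at time $0$, and afterwards $X$ is continuous and stays in this interval. The policy buys only when $X_t=x_b$ and sells only when $X_t=x_s$. The limiting law of $X$ is
\begin{equation}\label{eq:pi}
\pi(dx)=\mathrm{const}\cdot x^{\nu-2}\,dx\quad\text{on }[x_b,x_s],\qquad \nu=2\delta/\gamma^2.
\end{equation}

The policy $\xi^*$ is admissible. Indeed, its initial jump is integrable. In It\^o's formula for $e^{-rt}\bigl(X_t-\frac{x_b+x_s}2\bigr)^2$, the control contributes $-(x_s-x_b)e^{-rt}(d\xi^{*,+}_t+d\xi^{*,-}_t)$ for $t>0$, while the $dt$ and $dW_t$ integrands are bounded by a multiple of $e^{-rt}$. Taking expectations gives $\E\int_0^\infty e^{-rt}d\xi^{*,\pm}_t<\infty$.

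\subsection{Formulation of MFG}

The price is the long-run average of the inverse demand function $\tilde\rho(x)=a_0-a_1x^{1-\alpha}$.

\begin{defn}[\cite{CG22}]\label{def:mfg}
A policy $\xi^*$ and a number $\rho^*>0$ \emph{solve the MFG} if
\begin{enumerate}
\item from every initial level $x>0$, the policy $\xi^*$ maximizes $J(\,\cdot\,;\rho^*)$ over $\U$;
\item the production level under $\xi^*$, started from $\mu_0$, has a limiting law $\pi$, and $\rho^*=\int\tilde\rho\,d\pi$.
\end{enumerate}
\end{defn}

\section{Explicit solution to MFG}\label{sec:mfg}

We first write down the thresholds of \cite{CG22}. The polynomial $Q(k)=\frac12\gamma^2k(k-1)+\delta k-r$ is negative at $0$ and at $1$, so its roots satisfy $m<0$ and $n>1$. For $y>1$ put
\[
F(y)=\frac{(n-1)(\alpha-m)(y^n-y^\alpha)\,y^{m-1}+(1-m)(n-\alpha)(y^\alpha-y^m)\,y^{n-1}}
{(n-1)(\alpha-m)(y^n-y^\alpha)+(1-m)(n-\alpha)(y^\alpha-y^m)} .
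\]
Let $y_0>1$ be any root of $F(y)=1-\lambda$; the next lemma shows that there is one. For a price $\rho>0$, set
\begin{equation}\label{eq:thr}
x_b=(\kappa\rho)^{\frac1{1-\alpha}},\qquad x_s=y_0x_b,\qquad
\kappa=\frac{2c\alpha\,(y_0^n-y_0^\alpha)}{\gamma^2p(1-m)(n-\alpha)\,[y_0^n-(1-\lambda)y_0]}>0 .
\end{equation}

\paragraph{Step 1. Control problem under a given price.}
Fix $\rho>0$, and let $\xi^*$ and $X$ be the reflection policy and its production level for the thresholds \eqref{eq:thr}. The shadow price will be $u(X_t)$, where $u$ is the following function.

\begin{lem}\label{lem:u}
The equation $F(y)=1-\lambda$ has a root $y_0>1$. For any such root, there is a smooth nonincreasing function $u$ on $[x_b,x_s]$ with
\begin{gather}
u(x_b)=p,\qquad u(x_s)=p(1-\lambda),\qquad u'(x_b)=u'(x_s)=0,\label{eq:bc}\\
\A u:=\tfrac12\gamma^2x^2u''+(\delta+\gamma^2)xu'+(\delta-r)u=-c\rho\alpha\,x^{\alpha-1}.\label{eq:ode}
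\end{gather}
\end{lem}

\begin{proof}
For $y>1$ let $\theta=(y^n-y^\alpha)/(y^n-y^m)\in(0,1)$, so that
\begin{equation}\label{eq:theta}
z^\alpha=\theta z^m+(1-\theta)z^n\qquad\text{for }z=1\text{ and }z=y.
\end{equation}
On $[1,y]$ define
\[
w(z)=\frac{z^{\alpha-1}}{1-\alpha}-\theta\,\frac{z^{m-1}}{1-m}+(1-\theta)\,\frac{z^{n-1}}{n-1},
\]
so that $w'(z)=z^{\alpha-2}\bigl[\theta z^{m-\alpha}+(1-\theta)z^{n-\alpha}-1\bigr]$. The bracket is convex in $\log z$ and vanishes at both endpoints. Hence $w$ is nonincreasing and $w'(1)=w'(y)=0$. Substituting \eqref{eq:theta} in the first term of $w$ gives $w(1)=A+B$ and $w(y)=Ay^{m-1}+By^{n-1}$, where
\[
A=\frac{\theta(\alpha-m)}{(1-\alpha)(1-m)}>0,\qquad B=\frac{(1-\theta)(n-\alpha)}{(1-\alpha)(n-1)}>0 .
\]
Thus $w(y)/w(1)=F(y)$, and $F(y)$ is a weighted mean of $y^{m-1}$ and $y^{n-1}$. In particular $F(y)\to1$ as $y\downarrow1$. As $y\to\infty$, we have $\theta\to1$ and $(1-\theta)y^{n-1}\le y^{\alpha-1}\to0$, so $F(y)\to0$. By continuity a root $y_0$ exists.

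Take $y=y_0$ and $u(x)=p\,w(x/x_b)/w(1)$. Then $u$ is nonincreasing and satisfies \eqref{eq:bc}. Since $\A x^{k-1}=Q(k)x^{k-1}$ and $Q(m)=Q(n)=0$,
\[
\A u=\frac{p\,Q(\alpha)}{(1-\alpha)w(1)}\,x_b^{1-\alpha}x^{\alpha-1}.
\]
Here $x_b^{1-\alpha}=\kappa\rho$. The fraction equals $-c\alpha/\kappa$, because $Q(\alpha)=-\frac12\gamma^2(\alpha-m)(n-\alpha)$ and
\[
w(1)\,[y_0^n-(1-\lambda)y_0]=y_0^nw(1)-y_0w(y_0)=A(y_0^n-y_0^m)=\frac{(\alpha-m)(y_0^n-y_0^\alpha)}{(1-\alpha)(1-m)} .
\]
This proves \eqref{eq:ode}.
\end{proof}

Next we bound the cost of an arbitrary policy by a linear function of its production level.

\begin{lem}\label{lem:cost}
For every $\xi\in\U$ with production level $x$, the quantities $C(\xi)$ and $\E\int_0^\infty e^{-rt}x_t\,dt$ are finite, and
\begin{equation}\label{eq:cost}
C(\xi)\ \ge\ c\rho\alpha\,\E\int_0^\infty e^{-rt}X_t^{\alpha-1}x_t\,dt-\E\bigl[u(X_0)\,x_{0-}\bigr].
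\end{equation}
Equality holds if $(x_t)_{t\ge0}$ is bounded and $\xi$ buys only when $X_t=x_b$ and sells only when $X_t=x_s$. In particular, it holds for $\xi=\xi^*$.
\end{lem}

\begin{proof}
Let $q_t=u(X_t)$, a continuous process with values in $[p(1-\lambda),p]$. Since $u'$ vanishes at both thresholds, It\^o's formula has no reflection terms:
\[
dq_t=\bigl[\delta X_tu'(X_t)+\tfrac12\gamma^2X_t^2u''(X_t)\bigr]dt+\gamma X_tu'(X_t)\,dW_t .
\]
Therefore $d\langle q,x\rangle_t=\gamma^2x_tX_tu'(X_t)\,dt$, and by the product rule the $dt$-term of $e^{-rt}q_tx_t$ is $e^{-rt}x_t\,\A u(X_t)$. Using \eqref{eq:ode}, we get
\begin{equation}\label{eq:prod}
e^{-rT}q_Tx_T+c\rho\alpha\int_0^Te^{-rt}X_t^{\alpha-1}x_t\,dt
=q_0x_{0-}+\int_{[0,T]}e^{-rt}q_t\,(d\xi^+_t-d\xi^-_t)+M_T,
\end{equation}
where $M_T=\gamma\int_0^Te^{-rt}x_t\,[u(X_t)+X_tu'(X_t)]\,dW_t$ is a local martingale.

Evaluate \eqref{eq:prod} at bounded stopping times $T_k\uparrow\infty$ that localize $M$. Drop the first term, which is nonnegative, use $p(1-\lambda)\le q_t\le p$, and take expectations. Monotone convergence gives
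\[
c\rho\alpha\,\E\int_0^\infty e^{-rt}X_t^{\alpha-1}x_t\,dt+p(1-\lambda)\,\E\int_0^\infty e^{-rt}d\xi^-_t
\le\E[q_0x_{0-}]+p\,\E\int_0^\infty e^{-rt}d\xi^+_t<\infty .
\]
As $X_t^{\alpha-1}\ge x_s^{\alpha-1}$, this proves the finiteness claims and \eqref{eq:cost}.

Under the conditions for equality, $M$ is a martingale, $\E[e^{-rT}q_Tx_T]\to0$, and $q_t(d\xi^+_t-d\xi^-_t)=p\,d\xi^+_t-p(1-\lambda)\,d\xi^-_t$ by \eqref{eq:bc}. Take expectations in \eqref{eq:prod} and let $T\to\infty$.
\end{proof}

We can now prove \eqref{eq:intro}. For real $h$ put
\[
\phi(h)=(1-\alpha)|h|^{\frac1{1-\alpha}}-h+\alpha .
\]

\begin{prop}\label{prop:key}
For every $\xi\in\U$ and every bounded random variable $R$,
\begin{equation}\label{eq:key}
J(\xi;R)-J(\xi^*;R)\le\frac{c\rho\,x_s^\alpha}{r}\,\E\,\phi(R/\rho).
\end{equation}
In particular, since $\phi(1)=0$, the policy $\xi^*$ maximizes $J(\,\cdot\,;\rho)$ over $\U$.
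\end{prop}

\begin{proof}
The payoffs are finite by Lemma \ref{lem:cost}, because $x^\alpha\le1+x$. Write $h=R/\rho$ and $z_t=x_t/X_t\ge0$. Subtracting the equality \eqref{eq:cost} for $\xi^*$ from the inequality \eqref{eq:cost} for $\xi$ gives
\[
C(\xi)-C(\xi^*)\ge c\rho\,\E\int_0^\infty e^{-rt}X_t^\alpha\,\alpha(z_t-1)\,dt,
\]
and hence
\begin{equation}\label{eq:diff}
J(\xi;R)-J(\xi^*;R)\le c\rho\,\E\int_0^\infty e^{-rt}X_t^\alpha\,\bigl[h(z_t^\alpha-1)-\alpha(z_t-1)\bigr]\,dt .
\end{equation}
Young's inequality $hz^\alpha\le\alpha z+(1-\alpha)|h|^{1/(1-\alpha)}$ shows that the bracket is at most $\phi(h)$. Its case $z=1$ shows that $\phi\ge0$. Now use $X_t\le x_s$.
\end{proof}

The price $R$ never enters a stochastic integral, so it need not be adapted or independent of anything.

\paragraph{Step 2. The equilibrium price.}
By \eqref{eq:pi} and the substitution $x=x_bz$,
\[
\int\tilde\rho\,d\pi=a_0-a_1\ell\,x_b^{1-\alpha}=a_0-a_1\ell\kappa\rho,\qquad
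\ell=\frac{\int_1^{y_0}z^{\nu-1-\alpha}\,dz}{\int_1^{y_0}z^{\nu-2}\,dz}>0 .
\]
Neither $\kappa$ nor $\ell$ depends on $\rho$. So the condition $\rho=\int\tilde\rho\,d\pi$ is a linear equation, with solution
\begin{equation}\label{eq:rho}
\rho^*=\frac{a_0}{1+a_1\ell\kappa}>0 .
\end{equation}
Proposition \ref{prop:key}, applied with deterministic initial levels, gives the first condition of Definition \ref{def:mfg}. Thus $\rho^*$ and the reflection policy with thresholds \eqref{eq:thr} at $\rho=\rho^*$ solve the MFG. When $\nu\notin\{\alpha,1\}$, evaluating the integrals in $\ell$ turns \eqref{eq:rho} into the price formula of \cite{CG22}.

\section{Approximation of $N$-player game}\label{sec:approx}

From now on $x_b$, $x_s$ and $\pi$ correspond to $\rho=\rho^*$. Let $N\ge2$, let $(W^1,\dots,W^N)$ be an $N$-dimensional $\mathbb F$-Brownian motion, and let $x^1_{0-},\dots,x^N_{0-}$ be $\mathcal F_0$-measurable and independent with law $\mu_0$. Company $i$ has the dynamics \eqref{eq:dyn} driven by $W^i$ and started from $x^i_{0-}$. Write $\U^i$ and $J^i$ for its admissible set and payoff, as defined in Section \ref{ssec:prelim}. Its controls may use the whole filtration $\mathbb F$. Let $\bar\xi^i$ be its reflection policy on $[x_b,x_s]$, with production level $X^i$, and put $\bar\bfxi=(\bar\xi^1,\dots,\bar\xi^N)$.

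When its opponents follow $\bar\bfxi$, company $i$ receives the price
\[
R^i=\frac1{N-1}\sum_{j\ne i}\tilde\rho(x^j_\infty),
\]
where $x^j_\infty$ is the long-run level of company $j$. The process $X^j$ converges only in law, so this symbol needs an interpretation. As in the proof in \cite{CG22}, we take
\begin{equation}\label{eq:lr}
x^1_\infty,\dots,x^N_\infty\ \text{ to be independent random variables with law }\pi .
\end{equation}
We assume nothing about their joint law with the Brownian motions and the initial levels.

\begin{defn}[$\epsilon$-NE]
The profile $\bar\bfxi$ is an \emph{$\epsilon$-NE} if $J^i(\bar\xi^i;R^i)\ge J^i(\xi;R^i)-\epsilon$ for every $i$ and every $\xi\in\U^i$.
\end{defn}

The expectation in $J^i$ includes the average over the initial levels, so this is the notion used in \cite{CG22}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:par} and \eqref{eq:lr}, and let $\mu_0$ have a finite first moment. For every $N\ge2$, the profile $\bar\bfxi$ is an $\epsilon$-NE with
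\[
\epsilon=\frac K{N-1},
\]
where $K<\infty$ does not depend on $N$, on $\mu_0$ or on the choice of the variables in \eqref{eq:lr}. In particular, $\epsilon=O(1/\sqrt N)$.
\end{thm}

\begin{proof}
Let $\sigma^2$ be the variance of $\tilde\rho$ under $\pi$. The price $R^i$ takes values in the compact interval $I=\tilde\rho([x_b,x_s])$. By Step 2 and \eqref{eq:lr}, it has mean $\rho^*$ and variance $\sigma^2/(N-1)$. The function $\phi$ is continuous, is smooth near $1$, and satisfies $\phi(1)=\phi'(1)=0$. So there is a constant $L$ such that $\phi(h)\le L(h-1)^2$ whenever $\rho^*h\in I$. By Proposition \ref{prop:key}, every $\xi\in\U^i$ satisfies
\[
J^i(\xi;R^i)-J^i(\bar\xi^i;R^i)\le\frac{c\rho^*x_s^\alpha L}{r}\,\E\Bigl(\frac{R^i}{\rho^*}-1\Bigr)^2
=\frac{c\,x_s^\alpha L\sigma^2}{r\rho^*}\cdot\frac1{N-1}.\qedhere
\]
\end{proof}

\begin{remark}
The theorem in \cite{CG22} assumes in addition that $2\delta+\gamma^2<r$, that $\nu\notin\{\alpha,1\}$, that $a_1\ell\kappa<1$ and that $\mu_0$ has a second moment. Its deviations are adapted to the Brownian motions and satisfy $\E\int_0^\infty e^{-rt}x_t^2\,dt<\infty$, so they belong to $\U^i$. It is therefore a special case of Theorem \ref{thm:main}.
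\end{remark}

The proof of the theorem is complete, and the rest of this section concerns only the size of the error. If the vector in \eqref{eq:lr} is independent of $\bigvee_t\mathcal F_t$, then $J^i(\xi;R^i)=J^i(\xi;\rho^*)$, and $\bar\bfxi$ is an exact equilibrium. If instead a company can learn its price in finite time, the order $1/N$ can be attained.

\begin{prop}\label{prop:sharp}
Let $x^j_\infty=G(W^j_1)$, where $G$ is the increasing map that carries the standard normal law to $\pi$. There is $k>0$ such that, for all large $N$, the profile $\bar\bfxi$ is not a $(k/N)$-NE.
\end{prop}

\begin{proof}
Fix $i$, and write $X=X^i$ and $h=R^i/\rho^*$. Then $h$ is bounded, $\mathcal F_1$-measurable and independent of $X$. Let $\tau=\inf\{t\ge1:X_t=x_b\}$. Between times $1$ and $\tau$, the increments of $\log X$ are at most those of a Brownian motion with drift, so $\PP(\tau<\infty)>0$.

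Put $\eta=\max(h,1)^{1/(1-\alpha)}$. Let $\xi$ follow $\bar\xi^i$ before $\tau$, buy $(\eta-1)x_b$ at time $\tau$, and afterwards make $\eta$ times the trades of $\bar\xi^i$. This control is admissible. Since \eqref{eq:dyn} is linear, its production level is $X_t$ for $t<\tau$ and $\eta X_t$ for $t\ge\tau$. It meets the conditions for equality in Lemma \ref{lem:cost}, so \eqref{eq:diff} is an equality. The bracket there equals $\phi(h)$ if $h>1$ and $t\ge\tau$, and it vanishes otherwise. Hence
\[
J^i(\xi;R^i)-J^i(\bar\xi^i;R^i)=c\rho^*\,\E\bigl[\phi(h)\mathbf 1_{\{h>1\}}\bigr]\;\E\int_\tau^\infty e^{-rt}X_t^\alpha\,dt .
\]
The last factor is positive and does not depend on $N$. As $\phi$ increases on $[1,\infty)$,
\[
\E\bigl[\phi(h)\mathbf 1_{\{h>1\}}\bigr]\ge\phi(1+N^{-1/2})\;\PP\bigl(\sqrt N(h-1)\ge1\bigr).
\]
Now $N\phi(1+N^{-1/2})\to\phi''(1)/2=\alpha/(2-2\alpha)>0$. The probability has a positive limit by the central limit theorem, because $\sigma>0$.
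\end{proof}

\section{Conclusion and remarks}\label{sec:end}

For the model of \cite{CG22}, the optimality of the MFG policy and its approximate Nash property are two cases of inequality \eqref{eq:key}. The rate improves because an error in the price changes the payoff of each policy to first order, but changes the advantage of the best reply over $\xi^*$ only to second order.

The proof of \eqref{eq:key} is pointwise in time, so it also applies to a bounded price process $R_t$, with $r^{-1}\E\,\phi(R/\rho)$ replaced by $\int_0^\infty e^{-rt}\E\,\phi(R_t/\rho)\,dt$. For example, let $\mu_0=\pi$ and pay company $i$ the current price $\frac1{N-1}\sum_{j\ne i}\tilde\rho(X^j_t)$. At each time the $X^j_t$ are independent with law $\pi$, so Theorem \ref{thm:main} holds for this game too, with the same constant.

The argument relies on linear dynamics, concave revenue and the fact that a deviation does not move the deviator's own price. It does not address whether exact equilibria of the $N$-player games converge to the MFG solution.

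\begin{thebibliography}{CDGL22}

\bibitem[ACF26]{ACF26}
A.~Amato, F.~Cannerozzi and G.~Ferrari.
On mean-field singular stochastic control problems.
arXiv:2607.26808, 2026.

\bibitem[AE96]{AE96}
A.~B. Abel and J.~C. Eberly.
Optimal investment with costly reversibility.
\emph{Review of Economic Studies}, 63:581--593, 1996.

\bibitem[BR01]{BR01}
P.~Bank and F.~Riedel.
Optimal consumption choice with intertemporal substitution.
\emph{Annals of Applied Probability}, 11:750--788, 2001.

\bibitem[BSW80]{BSW80}
V.~E. Bene\v{s}, L.~A. Shepp and H.~S. Witsenhausen.
Some solvable stochastic control problems.
\emph{Stochastics}, 4:39--83, 1980.

\bibitem[CD13]{CD13}
R.~Carmona and F.~Delarue.
Probabilistic analysis of mean-field games.
\emph{SIAM Journal on Control and Optimization}, 51:2705--2734, 2013.

\bibitem[CDF23]{CDF23}
H.~Cao, J.~Dianetti and G.~Ferrari.
Stationary discounted and ergodic mean field games with singular controls.
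\emph{Mathematics of Operations Research}, 48, 2023. arXiv:2105.07213.

\bibitem[CDGL22]{CDGL22}
L.~Campi, T.~De~Angelis, M.~Ghio and G.~Livieri.
Mean-field games of finite-fuel capacity expansion with singular controls.
\emph{Annals of Applied Probability}, 32, 2022. arXiv:2006.02074.

\bibitem[CG22]{CG22}
H.~Cao and X.~Guo.
MFGs for partially reversible investment.
\emph{Stochastic Processes and their Applications}, 150:995--1014, 2022. arXiv:1908.10916.

\bibitem[CH94]{CH94}
A.~Cadenillas and U.~G. Haussmann.
The stochastic maximum principle for a singular control problem.
\emph{Stochastics and Stochastics Reports}, 49:211--237, 1994.

\bibitem[CMO23]{CMO23}
S.~Christensen, E.~Mordecki and F.~Oli\'u.
Two sided ergodic singular control and mean-field game for diffusions.
arXiv:2306.09263, 2023.

\bibitem[GP05]{GP05}
X.~Guo and H.~Pham.
Optimal partially reversible investment with entry decision and general production function.
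\emph{Stochastic Processes and their Applications}, 115:705--736, 2005.

\bibitem[Har85]{Har85}
J.~M. Harrison.
\emph{Brownian Motion and Stochastic Flow Systems}.
Wiley, 1985.

\bibitem[HMC06]{HMC06}
M.~Huang, R.~P. Malham\'e and P.~E. Caines.
Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.
\emph{Communications in Information and Systems}, 6:221--252, 2006.

\bibitem[KLY11]{KLY11}
V.~N. Kolokoltsov, J.~Li and W.~Yang.
Mean field games and nonlinear Markov processes.
arXiv:1112.3744, 2011.

\bibitem[LL07]{LL07}
J.-M. Lasry and P.-L. Lions.
Mean field games.
\emph{Japanese Journal of Mathematics}, 2:229--260, 2007.

\bibitem[Oli25]{Oli25}
F.~Oli\'u.
Mean-field games with two-sided singular controls for L\'evy processes.
arXiv:2505.22936, 2025.

\bibitem[Ste12]{Ste12}
J.-H. Steg.
Irreversible investment in oligopoly.
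\emph{Finance and Stochastics}, 16:207--224, 2012.

\end{thebibliography}
\end{document}
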